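# How Far Must a Robot See? Optimal Time to Collision in a Dilute Poisson Field of Constant-Velocity Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collision-cone barrier functions are analyzed one obstacle at a time and then tested in random crowds, where they often fail. We determine how long a robot can remain collision-free in such a crowd. The obstacles form a Poisson field of sufficiently small density $\lambda$ in $\mathbb R^d$, $d\ge2$. Their velocities are constant, independent and bounded, with a density in $L^{1+\epsilon}$. The robot has bounded speed, a nominal trajectory with some input margin, and exact sensing within a sufficiently large range $R$. We prove that the optimal mean time to collision is $(R/\lambda)^{\Theta(R^{d-1})}$. The upper bound allows unlimited memory and computation. The lower bound is attained by a randomized polynomial-time safety filter, which applies to the kinematic bicycle with bounded inputs, even when the obstacles are faster than the robot. In the plane, a mission of duration $T$ therefore needs a sensing range of order exactly $\log T/\log\log T$. The constants are not optimized.

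## I. Introduction

A robot crossing a crowd must avoid all of its members with one bounded input. Control barrier functions (CBFs) [2] built from the velocity obstacle [3] address this with one constraint per obstacle [4]–[6]. The shifted collision-cone CBF (SC3BF) of Kashiri and Yazıcıoğlu [1] is provably feasible for a kinematic bicycle and a single constant-velocity obstacle. Among 20, 50 and 100 randomly placed and randomly moving obstacles, its best success rates are 92%, 67% and 27%, and its baselines do worse.

These experiments raise a question that a single-obstacle analysis cannot answer: how much of the risk belongs to the crowd, and how much to the controller? A random field contains traps of every size. A robot that sees farther can avoid more of them, but each evasive maneuver takes it among other obstacles. It is not even evident that a slow vehicle can survive indefinitely when it knows the entire field.

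We answer the question for dilute fields, up to constants in the exponent. To trap a robot that sees a distance $R$, the field can use about $R^{d-1}$ obstacles, arranged in walls within which the velocities agree to about $1/R$. Each such obstacle costs a power of $\lambda/R$ in probability. We prove that such traps eventually catch every controller, and that a suitable filter avoids everything substantially more likely. Under the assumptions of Sec. II, our contributions are the following.

1. For small $\lambda$ and large $R$, we construct a polynomial-time filter whose collision risk per unit time is at most $(\lambda/R)^{cR^{d-1}}$, after an initial risk $O(\lambda)$. At any given time it departs from the nominal trajectory with probability $O(\lambda)$.
2. We prove that no controller with range $R$ improves on the resulting lifetime, except in the constant $c$.
3. We deduce a phase transition for a robot that knows the whole field. At low density it can follow the nominal trajectory forever with high probability. At high density it almost surely collides.
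4. We show that intersecting single-obstacle safe sets cannot certify this behavior, and that the guarantee of [1] does not extend to arbitrary finite sets of obstacles.

## II. Background

### A. Obstacle Model and Robot Dynamics

Let $d\ge2$ and $W=\{w\in\mathbb R^d:\|w\|\le v_o\}$. An obstacle is a pair $o=(q,w)\in\mathbb R^d\times W$, with center $q+tw$ at time $t\in\mathbb R$. The field $\omega$ is a Poisson process with intensity $\lambda\mu$, where $\mu=dq\,\nu(dw)$ and $\nu$ is a probability measure. Obstacles may overlap, and they do not react to the robot.

The robot starts from a fixed state and has position $p(t)$. It *collides* at time $t$ if $\|p(t)-q-tw\|<r$ for some $(q,w)\in\omega$. We write $\tau$ for the infimum of the collision times, and make three assumptions.

- **(A1)** *Spread of velocities.* The measure $\nu$ has a density $f$ with $\int f^{1+\epsilon}<\infty$ for some $\epsilon>0$.
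- **(A2)** *Bounded speed.* The admissible position paths from each state are $V$-Lipschitz, and form a set that is closed under locally uniform convergence.
- **(A3)** *Nominal path with margin.* There are a $V$-Lipschitz path $y$ and constants $\eta\in(0,1]$ and $\Delta\ge0$ with the following property. Let the *detour* $e$ be $C^2$, vanish near $t=0$, and satisfy $\|\dot e\|,\|\ddot e\|\le\eta$. Then an admissible input, causal in $e$, keeps $\|p(t)-y(t)-e(t)\|\le\Delta$ for all $t\ge0$.

A uniform direction with an independent uniform speed satisfies (A1). No relation between $V$ and $v_o$ is required. We set $y(t)=y(0)$ for $t<0$. Positive constants $c,C$ may change between lines, and depend only on the *system parameters* $d,r,v_o,\nu,\epsilon,V,\eta,\Delta$.

The bicycle of [1] satisfies (A2) and (A3). With $\mathbf t=(\cos\theta,\sin\theta)$ and $\mathbf n=(-\sin\theta,\cos\theta)$, its dynamics are
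$$\dot p=v\mathbf t+v\beta\mathbf n,\qquad \dot\theta=v\beta/\ell_r,\qquad \dot v=a,$$
where $|a|\le a_{\max}$, $|\beta|\le\beta_{\max}$ and $0\le v\le v_{\max}$. Its speed is bounded. Its set of paths is closed because the dynamics are affine in an input with compact convex range, so weak limits of inputs generate the limiting paths.

For (A3), the rear axle $X=p-\ell_r\mathbf t$ satisfies $\dot X=v\mathbf t$. Conversely, a curve with $\dot X\ne0$ is followed exactly by taking
$$v=\|\dot X\|,\qquad \mathbf t=\dot X/v,\qquad a=\ddot X\cdot\mathbf t,\qquad \beta=\ell_r\,\ddot X\cdot\mathbf n/v^2 .$$
Let $y$ be the rear-axle path of any run whose speed and inputs stay a fixed distance inside their bounds. By uniform continuity of these formulas, $X=y+e$ is admissible when $\eta$ is small. This gives (A3) with $\Delta=\ell_r$. On any interval where $e$ vanishes, the state and input are the nominal ones.

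### B. Controllers with Limited Range

A controller is a measurable map from $\omega$ and independent randomness to an admissible path. Let $D_t(\omega)$ be the set of all pairs $(q,w)$ with $\|q+sw-p(s)\|\le R$ for some $s\in[0,t]$. The controller has *range* $R$ if, with its randomness fixed, changing $\omega$ outside $D_t(\omega)$ never changes $p$ on $[0,t]$.

Thus the robot learns the exact position and velocity of each obstacle that comes within range, and may remember them forever. The *optimal lifetime* is
$$\mathcal T(R,\lambda):=\sup\{\mathbb E\tau:\text{the controller has range }R\}.$$

### C. Related Work: Navigation in Random Fields

Worst-case results for many moving obstacles typically weaken the notion of safety, for example to being at rest at impact [14], or assume a faster robot and separated obstacles [15].

Karaman and Frazzoli [7] proved a phase transition for flight through a static Poisson forest, and studied limited sensing for such forests in [8]. Lattice planners are treated in [9]. In a static forest traversed at a fixed forward speed, distant parts of a path meet independent obstacles. In our model, one obstacle can interfere with the same path at arbitrarily distant times.

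For diffusing obstacles, Stauffer [10] proved that escape is impossible at high density. Sidoravicius and Stauffer [11] proved that a bounded-speed target that knows the future can escape at low density. Their target outruns the diffusion, which is not possible against fast obstacles moving in straight lines.

In space-time, our obstacles are Poisson cylinders. For isotropic cylinders, low-density percolation of the vacant set was proved by Tykesson and Windisch [12] in dimensions at least four. Hilário, Sidoravicius and Teixeira [13] proved it in dimension three, which corresponds to a planar robot. The resulting paths need not move forward in time, obey input bounds, or be found by local sensing.

To our knowledge, neither the optimal lifetime nor the existence of perpetual collision-free motion was known for the present model.

Several earlier ideas enter our proof. Making a multiscale estimate tolerate a few additional cylinders comes from [13]. Sorting defects by scale follows Gács [16]. Sums of independent perturbations at many scales are used by Häggström and Mossel [17]. Avoiding rare local events without greatly changing local probabilities is a theme of the local lemma [18].

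## III. Proposed Method

### A. Sorting the Obstacles by Scale

A *cell* is a pair $(z,n)\in\mathbb Z^d\times\mathbb Z$. A path $X$ *visits* the cell $(\lfloor X(n)\rfloor,n)$ at time $n$. An obstacle *blocks* $(z,n)$ if
$$\|q+nw-z\|\le r_1:=r+\Delta+V+v_o+1+\sqrt d .$$
Suppose the robot tracks $X=y+e$ and $X$ visits an unblocked cell at time $n$. By the triangle inequality, there is no collision during $[n,n+1]$. Each obstacle blocks at most $c_1:=(2r_1+1)^d$ cells at each time.

Set
$$\gamma=\frac1{16d},\qquad \sigma=\frac1{4d+2},\qquad \chi=\frac{\sigma\epsilon}{2(1+\epsilon)},\qquad A=\Big\lceil\frac{2d+3}{\chi}\Big\rceil .$$
Appendix B fixes two constants $C_0,C_2$ from the system parameters. We then choose, in order, a small $\eta_*\le1/2$, a large power of two $L_*$, and finally a small $\lambda_0\le1/2$ and a large $R_0$.

Given $R\ge R_0$, let $L_K$ be the largest power of two not exceeding $R/C_2$. Define smaller scales by $\log_2L_{j-1}=\lfloor A^{-1}\log_2L_j\rfloor$. Stop at the first scale below $L_*^A$, and call it $L_0$. Then $K\ge1$ and
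$$L_*\le L_0<L_*^A,\qquad L_j^A\le L_{j+1}\le L_j^{2A}. \tag{1}$$
Put $\delta_j=L_j^{-\gamma}$ for $j<K$, and $\delta_K=(\eta_*/2)^{2d}$. Level $j$ has the *budget* $b_j=\lfloor\delta_jL_j^d\rfloor$ and the *amplitude* $\eta_j=\delta_j^{1/(2d)}$. For large $L_*$,
$$\delta_j\ge L_j^{-\gamma}\quad(0\le j\le K),\qquad \sum_j\eta_j\le\eta_* . \tag{2}$$

A *$j$-cube* is a translate of $\{0,\dots,L_j-1\}^{d+1}$ by a vector in $L_j\mathbb Z^{d+1}$.

**Definition (Layers).** Let $F_0$ be the set of blocked cells. In each $j$-cube $Q$, the *layer* $E_j$ takes the lexicographically first $\min(b_j,|F_j\cap Q|)$ cells of $F_j\cap Q$. The remainder $F_{j+1}=F_j\setminus E_j$ passes to the next level.

Each layer is sparse at its own scale, whatever the field. The filter is designed to avoid $E_0,\dots,E_K$, and Appendix A shows that the remainder $F_{K+1}$ is very rare.

### B. Proposed Controller

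Let $\phi(t)=1-10|t|^3+15t^4-6|t|^5$ for $|t|\le1$, and $\phi(t)=0$ otherwise. This function is nonnegative and $C^2$, and $\sum_i\phi(t-i)=1$. The detour is
$$e=e_0+\dots+e_K,\qquad e_j(t)=\sum_{i\in\mathbb Z}\phi(t/L_j-i)\,U_{j,i},\qquad \|U_{j,i}\|\le\eta_jL_j .$$
We call $(j,i)$ a *node*, located at time $iL_j$. By (2), for small $\eta_*$, every sum of these components has first and second derivatives bounded by $\eta$. Moreover,
$$\|e_0(t)+\dots+e_j(t)\|\le L_j/2 . \tag{3}$$

An integer $n$ is a *$k$-alarm* if $E_k$ contains a cell $(z,n)$ with $\|z-y(n)\|\le L_k$. The node $(j,i)$ is *active* if, for some $k\ge j$, there is a $k$-alarm $n$ with
$$|n-iL_j|\le3L_k-2L_j . \tag{4}$$
Inactive nodes have $U_{j,i}=0$. A *$j$-base* is any path $Y=y+e_{j+1}+\dots+e_K$ whose node values obey these rules.

For a $j$-base $Y$, a randomized routine $\Phi_j(Y)$ returns $e_0+\dots+e_j$. We start from $\Phi_{-1}=0$. The routines use the numbers
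$$m_j=L_j^{d+1}\ \ (j<K),\qquad m_K=L_K^{d+1}\lceil\log(1/\lambda)\rceil,$$
$$\alpha_j=C_0\sqrt{\delta_j},\qquad h_j=\lceil4m_j\sqrt{\alpha_j}\,\rceil .$$
Divide time into level-$j$ *blocks* $J_i=[4iL_j,4(i+1)L_j)$, and put $J_i'=J_i+2L_j$. The routine $\Phi_j$ has four steps.

1. **Sample.** Each block independently receives $m_j$ independent *candidates* and a uniform *rank* in $\{1,\dots,m_j-h_j\}$. These data form the *seed* of $\Phi_j$. A candidate contains independent uniform values in the ball of radius $\eta_jL_j$ for the four nodes of its block, replaced by zero at inactive nodes. It also contains an independent seed of $\Phi_{j-1}$, restricted to that block.
2. **Test.** One candidate per block determines $e_j$ and a seed of $\Phi_{j-1}$, and hence the path
$$X=Y+e_j+\Phi_{j-1}(Y+e_j). \tag{5}$$
On $J_i'$, this path depends only on the candidates for $J_i$ and $J_{i+1}$ (Lemma B.2). These two candidates *clash* if $X$ visits $E_0\cup\dots\cup E_j$ during $J_i'$.
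3. **Select in even blocks.** Sort the candidates in increasing order of their number of clashes with candidates of the two adjacent blocks, breaking ties by index. Select the one at the sampled rank.
4. **Select in odd blocks.** Do the same, counting only clashes with the two selected neighbors. Return $X-Y$ for the selected candidates.

At time zero, the controller checks whether, for some $k$, there is a $k$-alarm in $[-3L_k,3L_k]$. If so, it uses $e\equiv0$ throughout. Otherwise it tracks $y+e$ with $e=\Phi_K(y)$. Seeds are drawn when first needed and retained while in use.

The random rank is essential. It keeps the output of each level spread out, so that the next level is unlikely to meet its own sparse layer. The total loss of spread over all levels is at most a factor of two, and this is what gives the sharp exponent.

### C. Main Results

**Theorem III.1 (Optimal lifetime).** *Assume (A1)–(A3). There are $\lambda_0,R_0,c,C>0$ such that the following hold for all $0<\lambda\le\lambda_0$ and $R\ge R_0$.*

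*(i) The proposed controller has range $R$. For every integer $T\ge1$,*
$$\mathbb P(\tau<T)\le C\lambda+T(\lambda/R)^{cR^{d-1}}. \tag{6}$$
*For every $t\ge0$, its detour vanishes near $t$ with probability at least $1-C\lambda$, and $\mathbb E\|e(t)\|\le C\lambda$. The work per unit time to compute the detour is polynomial in $R$, $\log(1/\lambda)$ and the number of obstacles in range.*

*(ii) Every controller with range $R$ satisfies, for all $T\ge0$,*
$$\mathbb P(\tau>T)\le2\exp\big(-T(\lambda/R)^{CR^{d-1}}\big). \tag{7}$$

*Consequently, uniformly over these $\lambda$ and $R$,*
$$\boxed{\ \log\mathcal T(R,\lambda)=\Theta\big(R^{d-1}\log(R/\lambda)\big).\ }$$

*Proof:* See Appendices A–C.

Work counts real arithmetic operations, random draws and evaluations of $y$. The term $C\lambda$ in (6) has the best possible order, since the robot starts inside an obstacle with probability of order $\lambda$.

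The theorem also covers arrival at a goal. If the nominal run of the bicycle reaches its goal at time $T$, the filtered run does so at the same time, without an earlier collision, except with probability $2C\lambda+T(\lambda/R)^{cR^{d-1}}$.

By (ii), a robot with finite range almost surely collides eventually. With full knowledge of the field, the outcome depends on the density.

**Theorem III.2 (Perpetual motion).** *Assume (A1)–(A3). If $\lambda\le\lambda_0$, then with probability at least $1-C\lambda$ there is an admissible path that never collides and satisfies $\|p(t)-y(t)\|\le\Delta+\sqrt t$ for all $t\ge0$.*

*There is also $\lambda_1<\infty$ such that, for $\lambda\ge\lambda_1$ and every integer $T\ge1$, the probability that some admissible path is collision-free on $[0,T]$ is at most $\exp(-T)$.*

*Proof:* See Appendix D.

### D. Choosing the Sensing Range

Fix $\lambda\le\lambda_0$ and an acceptable risk $\varrho\in(C\lambda,1)$. Let $R^*(T)$ be the infimum of the ranges for which some controller achieves $\mathbb P(\tau\le T)\le\varrho$. Solving (6) and (7) for $R$ gives
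$$R^*(T)=\Theta\!\left(\Big(\frac{\log T}{\log\log T}\Big)^{1/(d-1)}\right)\qquad(T\to\infty).$$
Ranges below $R_0$ are covered because a controller with a smaller range also has range $R_0$.

## IV. Consequences for Pairwise Barriers

A pairwise barrier assigns a safe set $\mathcal C(o)$ of robot states to each obstacle $o$. We say that it *accepts* $o$ at the state $x$ if $x\in\mathcal C(o)$. It is *jointly sound* at $x$ if every finite set of accepted obstacles can be avoided forever from $x$. The unshifted collision cone is jointly sound, because coasting avoids every obstacle it accepts.

**Proposition IV.1.** *Assume (A1) and (A2), and let a measurable pairwise barrier be jointly sound at $x$. For every $\lambda>0$ and all large $R$, the probability that it accepts all obstacles of $\omega$ initially within distance $R$ is at most $\exp(-c\lambda R)$.*

*Proof:* See Appendix D.

A jointly sound pairwise barrier therefore certifies the initial state with a probability that vanishes as $R$ grows. Yet in a dilute field, Theorem III.2 shows that this state is safe forever with probability $1-O(\lambda)$.

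At a state with $v>0$, SC3BF with a positive gain accepts every sufficiently distant obstacle, because its allowance eventually exceeds the largest closing speed. Its acceptance probability is thus bounded below uniformly in $R$, so it is not jointly sound. For each such state there is a finite set of obstacles that SC3BF accepts individually and that no admissible input avoids together.

## V. Conclusion

For a dilute Poisson field of constant-velocity obstacles satisfying (A1), and a robot satisfying (A2) and (A3), the optimal mean time to collision at large sensing range is $(R/\lambda)^{\Theta(R^{d-1})}$. A polynomial-time filter attains this order while rarely leaving the nominal trajectory.

The result assumes exact sensing. Its constants and polynomial degree are far from practical, and we make no numerical claim about the densities simulated in [1]. Whether the same law holds at every density below the threshold for perpetual motion remains open.

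## Appendix A. The Load of a Cube

The appendices use two standard facts about Poisson processes [19, Theorems 4.4 and 20.4]. The *Mecke formula* states that, for measurable $G\ge0$,
$$\mathbb E\sum_{\text{distinct }o_1,\dots,o_k\in\omega}G(o_1,\dots,o_k,\omega)=\lambda^k\!\int\mathbb E\,G(o_1,\dots,o_k,\omega\cup\{o_1,\dots,o_k\})\,d\mu^k .$$
The *Harris–FKG inequality* states that events preserved by adding points are positively correlated.

The *load* of a $j$-cube $B$ is $I_j(B)=|F_j\cap B|$. For a $(j+1)$-cube $Q$,
$$I_{j+1}(Q)=\sum_{j\text{-cubes }B\subset Q}\big(I_j(B)-b_j\big)_+ . \tag{8}$$
Let $\mathcal O_B$ be the set of pairs $(q,w)$ that block a cell of $B$. By (8), $I_j(B)$ is an increasing function of $\omega\cap\mathcal O_B$. One more blocked cell raises it by at most one, so
$$\text{one more obstacle raises }I_j(B)\text{ by at most }c_1L_j. \tag{9}$$

In the next two lemmas and their proofs, the constants $C$ do not depend on $L_*$. The first lemma is an analogue of [12, Lemma 3.1]. Let $\mu_0$ be Lebesgue measure on $\mathbb R^d\times W$.

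**Lemma A.1.** *Let $B$ be a cube of side $L$. For each $w$, the set $\{q:(q,w)\in\mathcal O_B\}$ has volume at most $CL^d$. If $B'=B+Lk$ with $k\in\mathbb Z^{d+1}$, then*
$$\mu_0(\mathcal O_B\cap\mathcal O_{B'})\le CL^d(1+\|k\|)^{-d}.$$

*Proof.* At the first time of $B$, an obstacle in $\mathcal O_B$ lies within $CL$ of a spatial corner of $B$. This gives the first claim, and also the second for bounded $k$.

Write $k=(k_x,k_t)$. An obstacle blocking cells in both cubes has $\|k_x-k_tw\|\le C$. For large $\|k\|$, this forces $|k_t|\ge c\|k\|$ and confines $w$ to a ball of radius $C/\|k\|$. Integrating the first claim over that ball proves the second. ∎

**Lemma A.2.** *Let $N=2A(d+3)$, and let $Q$ be a $j$-cube with $0\le j\le K$. Then*
$$\mathbb P\big(I_j(Q)>b_j/2\big)\le\lambda L_j^{-N}. \tag{10}$$
*If $j\ge1$ and $n$ is an integer with $1\le n\le L_j^{d-1}$, then*
$$\mathbb P\big(I_j(Q)>Ac_1nL_j+L_j^{d-2\gamma}\big)\le2(\lambda/L_j)^n. \tag{11}$$

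*Proof.* Since $d-\gamma>1$, for large $L_*$ we have
$$Ac_1(N+1)L_j+L_j^{d-2\gamma}\le b_j/2 . \tag{12}$$
At level zero, the event in (10) therefore requires two obstacles in $\mathcal O_Q$. Its probability is at most $(C\lambda L_0^d)^2$. Since $L_0<L_*^A$, this proves (10) at level zero when $\lambda_0$ is small.

At higher levels, (11) with $n=N+1$ implies (10), by (12). It remains to derive (11) at level $j+1$ from (10) at level $j$. Write $L=L_j$ and $H=L_{j+1}$, and fix a $(j+1)$-cube $Q$. Below, $B$ ranges over its $j$-subcubes, of which there are at most $H^{d+1}$.

*Step 1: independent heavy cubes.* Call $B$ *heavy* for a configuration if its load in that configuration exceeds $b_j/2$. A *chain* is a sequence $B_1,\dots,B_m$ in which each $B_i$ is heavy for $\omega\setminus\bigcup_{l<i}\mathcal O_{B_l}$.

For a fixed sequence, these events depend on the disjoint sets $\mathcal O_{B_i}\setminus\bigcup_{l<i}\mathcal O_{B_l}$, so they are independent. By monotonicity, (10) and (1), each has probability at most $\lambda H^{-(d+3)}$. Hence
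$$\mathbb P(\text{there is a chain of length }n)\le(\lambda H^{-2})^n. \tag{13}$$

*Step 2: cubes that share many lines.* Fix a deterministic sequence $B_1,\dots,B_m$ with $m<n$. Put $S=\bigcup_i\mathcal O_{B_i}$ and $g(B)=\mu_0(\mathcal O_B\cap S)$. Call $B$ *crowded* if $g(B)>L^dH^{-\sigma}$.

The exponent $s=(2d+1)/(2d-1)$ satisfies
$$sd>d+1,\qquad s(d-1+\sigma)=d-\frac1{4d-2}.$$
The first relation says that $(1+\|k\|)^{-d}$ belongs to $\ell^s(\mathbb Z^{d+1})$. Lemma A.1 and Minkowski's inequality therefore give $\|g\|_{\ell^s}\le CnL^d$. By the second relation, the number of crowded cubes is at most
$$(CnH^\sigma)^s\le CH^{d-1/(4d-2)}.$$
Also $L^{d+1}\le H^\chi\le H^{1/(8d)}$. So, for large $L_*$,
$$\text{the crowded cubes contain at most }H^{d-2\gamma}\text{ cells}. \tag{14}$$

If $B$ is not crowded, Hölder's inequality, (A1) and Lemma A.1 give
$$\mu(\mathcal O_B\cap S)\le(CL^d)^{\frac1{1+\epsilon}}g(B)^{\frac{\epsilon}{1+\epsilon}}\le CL^dH^{-2\chi}\le H^{-\chi}.$$

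*Step 3: shared obstacles.* For the same sequence, a *bundle* is a set of $A$ obstacles of $\omega\cap S$ that all lie in $\mathcal O_B$ for one uncrowded $B$. By the Mecke formula, the probability that $n$ pairwise disjoint bundles exist is at most
$$\big(H^{d+1}(\lambda H^{-\chi})^A\big)^n\le(\lambda H^{-(d+2)})^n .$$
There are at most $H^{(d+1)n}$ sequences of length less than $n$. Thus
$$\mathbb P(\text{some such sequence has }n\text{ disjoint bundles})\le(\lambda/H)^n. \tag{15}$$

*Step 4: bounding the load.* Suppose that neither the event in (13) nor the event in (15) occurs. Take a longest chain, possibly empty, and its set $S$. The chain has length less than $n$, and no cube is heavy for $\omega\setminus S$.

Delete from $\omega$ a maximal family of disjoint bundles for this chain. This removes fewer than $An$ obstacles. Every uncrowded $B$ now meets fewer than $A$ remaining obstacles from $S$. By (9) and (12), its load is at most $b_j/2+Ac_1L\le b_j$, so it contributes nothing to (8).

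By (14), the load of $Q$ after the deletion is at most $H^{d-2\gamma}$. Restoring the deleted obstacles adds at most $Ac_1nH$. Adding (13) and (15) proves (11). ∎

We will use two consequences. For every $j$-cube $Q$,
$$\mathbb P(E_j\cap Q\ne\emptyset)\le C\lambda L_j^{-2}. \tag{16}$$
For $j\ge1$, this event requires a heavy subcube, so (13) with $n=1$ applies. For $j=0$, the bound follows from Lemma A.1, since $L_0$ is bounded.

Next, take $n=\lfloor\delta_KL_K^{d-1}/(2Ac_1)\rfloor$ in (11). For large $L_*$, the threshold in (11) is at most $b_K$. Since $\delta_K$ is a constant, every $K$-cube $Q$ satisfies
$$\mathbb P(F_{K+1}\cap Q\ne\emptyset)\le2(\lambda/L_K)^{cL_K^{d-1}}. \tag{17}$$

## Appendix B. Proof of Theorem III.1(i)

### A. Avoiding the Layers

In this subsection the field is fixed, and probabilities refer only to the seeds. Let $\pi_{j,n}$ be the law of $e_0(n)+\dots+e_j(n)$ when all active nodes receive independent uniform values. This law does not depend on the base.

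**Lemma B.1.** *There is $C_1$, depending only on $d$ and $V$, such that for every $j$-base $Y$ and every $i$,*
$$\sum_{n\in J_i'\cap\mathbb Z}\pi_{j,n}\big\{u:(\lfloor Y(n)+u\rfloor,n)\in E_j\big\}\le C_1\sqrt{\delta_j}.$$

*Proof.* Fix $n$, and let $lL_j\le n<(l+1)L_j$. Suppose first that one of the nodes $(j,l)$ and $(j,l+1)$ is inactive. By (4), $n$ is not a $j$-alarm.

We also have $Y(n)=y(n)$. Otherwise, an active node of some level $j'>j$ lies within $L_{j'}$ of $n$. The alarm that activates it has some level $k\ge j'$. Its distance from the inactive node is at most
$$(3L_k-2L_{j'})+L_{j'}+L_j\le3L_k-2L_j,$$
which contradicts (4). By (3), the cell visited lies within $L_j/2+\sqrt d\le L_j$ of $y(n)$. So the term for this $n$ is zero.

If both nodes are active, one of them has weight at least $1/2$ in $e_j(n)$. Then $\pi_{j,n}$ has a density bounded by $C(\eta_jL_j)^{-d}$.

Finally, $Y$ is $(V+1)$-Lipschitz, so the cells reachable during $J_i'$ lie in a bounded number of $j$-cubes. At most $C\delta_jL_j^d$ of these cells belong to $E_j$. The sum is therefore at most $C\delta_j\eta_j^{-d}=C\sqrt{\delta_j}$. ∎

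Set $C_0=2C_1+1$. By (2), $\alpha_j\ge L_j^{-1}$. Since $d\ge2$, we have $h_j/m_j\le5\sqrt{\alpha_j}\le5\sqrt{C_0}\,\eta_j$. For small $\eta_*$, it follows that $h_j<m_j$ and
$$M_j:=\prod_{l=0}^j(1-h_l/m_l)^{-2}\le2 .$$

**Lemma B.2.** *The routine $\Phi_j$ is well defined, and the following hold for every $j$-base $Y$.*

*(a) The value $\Phi_j(Y)(t)$ depends on the base, layers, node activity and seed only at times within $14L_j$ of $t$.*

*(b) For every integer $n$, the law of $\Phi_j(Y)(n)$ is at most $M_j\pi_{j,n}$.*

*(c) For every integer $n$, the path $Y+\Phi_j(Y)$ visits $E_0\cup\dots\cup E_j$ at time $n$ with probability at most $4\exp(-\alpha_jm_j)$.*

*Proof.* We use induction on $j$. At level $-1$ the output is zero, $M_{-1}=1$, and there is nothing to avoid. We drop the index $j$ from $L,m,h,\alpha$.

*Locality.* The path $Y+e_j$ is a $(j-1)$-base, and $14L_{j-1}\le L$. So, for $t\in J_i'$, the call in (5) uses only times in $[(4i+1)L,(4i+7)L)$. At those times, $e_j$ depends only on nodes in $J_i\cup J_{i+1}$. Hence clashes are well defined, and they depend only on data in these two blocks.

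The selections in blocks $i$ and $i+1$ use only blocks $i-2,\dots,i+3$. These lie within $14L$ of $t$, which proves (a).

*One pair of candidates.* Fix one candidate index in each of $J_i$ and $J_{i+1}$, and let $X$ be the resulting path on $J_i'$. Conditionally on $e_j$, the lower seed has its original law. Applying (b) at level $j-1$ and averaging over $e_j$ gives
$$\operatorname{law}\big(X(n)-Y(n)\big)\le M_{j-1}\,\pi_{j-1,n}*\operatorname{law}(e_j(n))=M_{j-1}\pi_{j,n}. \tag{18}$$
By Lemma B.1, $X$ visits $E_j$ during $J_i'$ with probability at most $2C_1\sqrt{\delta_j}$.

If $j\ge1$, then by (c) at level $j-1$, it visits a lower layer with probability at most $16L_j\exp(-L_{j-1}^d)$. By (1) and (2), this is at most $\sqrt{\delta_j}$ for large $L_*$. The pair thus clashes with probability at most $\alpha$.

*Spread.* Condition on all candidates. Reveal the even ranks first and the odd ranks afterward. Any given pair of indices in adjacent blocks is then selected with probability at most $(m-h)^{-2}$. Summing over the $m^2$ pairs and using (18) proves (b).

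*Failure probability.* Let $Z_i$ count the clashing pairs between $J_i$ and $J_{i+1}$. Partition the $m^2$ pairs into $m$ perfect matchings. Within one matching, the clash events are independent. Applying Jensen's inequality over the matchings, as in [20], gives
$$\mathbb E\exp(Z_i/m)\le(1+2\alpha)^m,\qquad\text{so}\qquad \mathbb P(Z_i>3\alpha m^2)\le\exp(-\alpha m).$$

Let $i$ be odd, and suppose that $Z_{i-2},Z_{i-1},Z_i,Z_{i+1}$ are all at most $3\alpha m^2$. In each of the blocks $i\pm1$, at least $h$ candidates have as many clashes as the selected one, or more. Each selected candidate therefore has at most $6\alpha m^2/h$ clashes.

It follows that at most $12\alpha m^2/h\le h$ candidates of block $i$ clash with a selected neighbor. These come last in the sorted list, and cannot be selected. So the output avoids the layers throughout $J_{i-1}'\cup J_i'$. These intervals cover all times as $i$ ranges over the odd integers, which proves (c). ∎

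### B. Completing the Proof

Probabilities now include the field.

*Intervention.* By (16), an interval of length $\ell L_k$ with $\ell\ge1$ satisfies
$$\mathbb P(\text{it contains a }k\text{-alarm})\le C\ell\lambda L_k^{-2}. \tag{19}$$
If no level $k$ has an alarm within $3L_k$ of $t$, then (4) shows that $e$ vanishes near $t$. Otherwise, let $k$ be the largest such level. Then $e_j(t)=0$ for $j>k$, and (3) gives
$$\|e(t)\|\le L_k. \tag{20}$$
Summing (19) over $k$, first with weight $1$ and then with weight $L_k$, proves both claims about the detour.

In particular, the check at time zero finds an alarm with probability at most $C\lambda$. When it finds none, $e$ vanishes near zero and can be tracked, by (A3).

*Collisions.* In the latter case, a collision during $[n,n+1]$ requires $y+e$ to visit either a layer or $F_{K+1}$ at time $n$. By Lemma B.2(c), the first event has probability at most
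$$4\lambda^{L_K^d}\le4(\lambda/L_K)^{L_K^{d-1}},$$
where we used $\lambda\le1/2$.

By (3), the second event requires $F_{K+1}$ to meet one of a bounded number of deterministic $K$-cubes around $(y(n),n)$. It is bounded by (17). Since $L_K\ge R/(2C_2)$, the two probabilities total at most $(\lambda/R)^{cR^{d-1}}$ for large $R_0$. Summing over $0\le n<T$ proves (6).

*Range.* By Lemma B.2(a), (3) and (4), computing $e$ on $[n,n+1]$ requires the layers only at cells $(z,n')$ with
$$|n'-n|\le18L_K,\qquad \|z-y(n')\|\le L_K.$$
The same holds for the initial check, with $n=0$. The layer of a cell is determined by the obstacles that block cells of its $K$-cube.

All these obstacles lie within $CL_K$ of $y(n)$ at time $n$, and $\|p(n)-y(n)\|\le L_K+\Delta$. They are therefore within $C_2L_K\le R$ of the robot, for a constant $C_2$ independent of $\eta_*$ and $L_*$. Since tracking is causal, the controller has range $R$.

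*Work.* The layers in boundedly many $K$-cubes can be computed directly from the obstacles in range. Finding the output of $\Phi_j$ on $[n,n+1)$ requires four tables of clashes, and hence at most $17m_j^2L_j$ calls to $\Phi_{j-1}$. By (1), $\prod_jL_j\le L_K^2$. The total number of calls and random draws is thus polynomial in $R$ and $\log(1/\lambda)$. ∎

## Appendix C. Proof of Theorem III.1(ii)

A robot with memory may know about obstacles far outside its present range. We show that enough of the field always remains unseen to form a trap. Fix the controller's randomness and a time $t$, and take $R_0>r$.

*Step 1: the unseen field is Poisson.* Let $\omega_0$ be a finite configuration. By the definition of range, $\omega\cap D_t(\omega)=\omega_0$ holds exactly when $\omega\cap D_t(\omega_0)=\omega_0$. In that case $D_t(\omega)=D_t(\omega_0)$.

Summing over the finite subsets of $\omega$ and applying the Mecke formula gives, for $G\ge0$,
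$$\mathbb E\,G(\omega\cap D_t,\omega\setminus D_t)=\sum_{k\ge0}\frac{\lambda^k}{k!}\int_{\omega_0\subset D_t(\omega_0)}\exp\big(-\lambda\mu(D_t(\omega_0))\big)\,\mathbb E\,G\big(\omega_0,\omega\setminus D_t(\omega_0)\big)\,d\mu^k,$$
where $\omega_0=\{o_1,\dots,o_k\}$. So, conditionally on $\omega\cap D_t$, the remaining field is Poisson with intensity $\lambda\mu$ outside $D_t$. We work under this conditioning, which determines the path and all collisions up to time $t$.

*Step 2: most velocities are unseen.* Since $\nu$ has a density, there are $a_0>0$ and sets $G_1,G_2\subset W$, at distance at least $a_0$ from each other, with $\nu(G_i)\ge2a_0$.

Put $t_1=t+\Lambda R$, where $\Lambda$ is a positive integer to be chosen. Call $w\in W$ *exposed at* $z\in\mathbb R^d$ if
$$\|z-sw-p(t_1-s)\|\le3R\qquad\text{for some }s\in[\Lambda R,t_1].$$
If $kR\le s<(k+1)R$, this implies
$$\|z-kRw-p(t_1-kR)\|\le(3+v_o+V)R,$$
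which confines $w$ to a ball of radius $C/k$. The exposed velocities therefore have volume at most $C\sum_{k\ge\Lambda}k^{-d}$.

Since $d\ge2$ and $\nu$ has a density, a constant $\Lambda$ makes their $\nu$-measure at most $a_0$, for every $z$ and every past path. An obstacle lies outside $D_t$ if its velocity is unexposed at $z$ and its center is within $2R$ of $z$ at time $t_1$.

*Step 3: two moving spheres.* Partition $W$ into at most $CR^d$ pieces of diameter at most $ra_0/(8R)$. For each $z$ and $i\in\{1,2\}$, some piece contains a set $P_i\subset G_i$ of unexposed velocities with $\nu(P_i)\ge cR^{-d}$. Choose $w_i\in P_i$.

Take an $r/4$-net, with at most $CR^{d-1}$ points, of the sphere of radius $R$ about $z$. For each net point and each $i$, we *demand* an obstacle with velocity in $P_i$ that is within $r/4$ of that point at time $t_1$.

Suppose all these demands are met. For $0\le s\le2R/a_0$, each demanded obstacle drifts by at most $r/4$ relative to motion at velocity $w_i$. So every point of the sphere of radius $R$ about $z+sw_i$ is within $3r/4$ of an obstacle center at time $t_1+s$.

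A robot within $R/2$ of $z$ at time $t_1$ is inside both spheres. At $s=2R/a_0$, their interiors are disjoint. The robot must touch one of the spheres by then, and so it collides.

*Step 4: the probability of a trap.* The point $p(t_1)$ lies within $V\Lambda R$ of $p(t)$. Cover this ball by a bounded number of balls of radius $R/2$, and make the demands of Step 3 at each of their centers.

There are at most $CR^{d-1}$ demands. Each asks for a point in a set that is disjoint from $D_t$ and has $\mu$-measure at least $cR^{-d}$. By Step 1 and the Harris–FKG inequality, all are met with conditional probability at least
$$\rho:=(\lambda/R)^{CR^{d-1}}\le1/2.$$
In that event, the robot collides by time $t+T_0$, where $T_0=(\Lambda+2/a_0)R$.

Applying this at $t=0,T_0,2T_0,\dots$ gives
$$\mathbb P(\tau>T)\le(1-\rho)^{\lfloor T/T_0\rfloor}\le2\exp(-\rho T/T_0).$$
Increasing $C$ absorbs $T_0$ and proves (7).

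Integrating (7) gives the upper bound on $\mathcal T(R,\lambda)$. For the lower bound, reduce $\lambda_0$ so that $C\lambda_0\le1/4$, and take $T=\lfloor\frac14(R/\lambda)^{cR^{d-1}}\rfloor$ in (6). Then $\mathbb E\tau\ge T/2$. ∎

## Appendix D. Proofs of Theorem III.2 and Proposition IV.1

**Lemma D.1.** *For any $x_1,\dots,x_T\in\mathbb R^d$, the sets $S_n=\{(q,w):\|q+nw-x_n\|<r/2\}$ satisfy $\mu(\bigcup_nS_n)\ge cT$.*

*Proof.* Let $\mu'=\min(f(w),1)\,dq\,dw$, so that $\mu'\le\mu$. Each $\mu'(S_n)$ equals the same positive constant. For $m\ne n$, membership in $S_m\cap S_n$ confines $w$ to a ball of radius $r/|m-n|$. Hence $\mu'(S_m\cap S_n)\le C|m-n|^{-d}$, which is summable because $d\ge2$. By the Cauchy–Schwarz inequality,
$$\mu'\Big(\bigcup_nS_n\Big)\ge\frac{\big(\sum_n\mu'(S_n)\big)^2}{\sum_{m,n}\mu'(S_m\cap S_n)}\ge cT .\qquad∎$$

*Proof of Theorem III.2.* Let $\lambda\le\lambda_0$. Given an integer $T$, choose $R$ so large that the second term of (6) is at most $\lambda$.

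By (19), with probability at least $1-C\lambda$, no level $k$ has an alarm in $[-3L_k,L_k^2+3L_k]$. On this event, a $k$-alarm within $3L_k$ of a time $t\ge0$ forces $t>L_k^2$. So (20) gives $\|e(t)\|\le\sqrt t$ for all $t\ge0$.

Thus, with probability at least $1-C\lambda$, some admissible path satisfies the deviation bound and is collision-free on $[0,T)$. Here $C$ does not depend on $T$. These events decrease with $T$, so their intersection also has probability at least $1-C\lambda$. On the intersection, the corresponding sets of paths are nonempty and nested. They are compact by (A2) and the Arzelà–Ascoli theorem, so they have a common element.

For high density, round $p(1),\dots,p(T)$ to points $x_1,\dots,x_T$ of a fixed lattice with covering radius $r/2$. By (A2), at most $C^T$ sequences arise. If $p$ is collision-free on $[0,T]$, then $\omega$ misses the corresponding set $\bigcup_nS_n$. By Lemma D.1, the probability that this happens for some sequence is at most $C^T\exp(-c\lambda T)$. This is at most $\exp(-T)$ for large $\lambda$. ∎

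*Proof of Proposition IV.1.* The admissible paths from $x$ form a compact set, and those avoiding a given obstacle form a closed subset. Joint soundness says that these subsets, indexed by the accepted obstacles, have the finite intersection property. So a single path $p$ avoids every accepted obstacle.

Apply Lemma D.1 with $x_n=p(n)$ and $T=\lfloor(R-r)/(V+v_o)\rfloor$. Every obstacle in $\bigcup_nS_n$ collides with $p$, so it is not accepted. It also starts within distance $R$ of $p(0)$. For large $R$, the field misses this set with probability at most $\exp(-c\lambda R)$. ∎
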